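\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A sharp convergence condition and tight complexity bounds for heavy-ball curve search under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy-ball curve search method of Donnini and Mansueto minimizes a smooth function over a convex set without projecting its momentum step. It relies on tolerances $\eps_k$ for nearly active constraints to decide when momentum is discarded. We determine exactly which tolerances make it globally convergent: all accumulation points are stationary, on every problem with a compact level set, if and only if $\sum_k\sup_{j\ge k}\eps_j^{1/(2j)}=+\infty$. The existing convergence argument needs $\inf_k\eps_k>0$, and when the series converges the method can jam on a linear program in two variables. Sufficiency requires neither differentiable constraints nor a bound on the momentum directions. It extends to average-type and damped max-type non-monotone searches, while the classical max-type search can produce nonstationary accumulation points. For Lipschitz gradients we prove matching upper and lower bounds on the number of iterations needed to reach accuracy $\rho$. Among schedules decreasing at most geometrically, the optimal order $\rho^{-2}$ is attained exactly when $\liminf_k\sqrt{k}\,\eps_k>0$, and geometric schedules need $\exp(\Theta(1/\rho))$ iterations in the worst case.
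\end{abstract}

\noindent\textbf{AMS classification:} 90C26; 90C30; 90C60

\section{Introduction}
\label{sec:intro}

We are concerned with the problem
\begin{equation}
\label{eq:problem}
\min\ f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\R^n\mid g_i(x)\le 0,\ i\in[m]\},
\end{equation}
where $[m]=\{1,\dots,m\}$, the objective $f:\R^n\to\R$ is continuously differentiable and possibly nonconvex, and each $g_i:\R^n\to\R$ is convex and possibly nonsmooth. We write $\Pi_\Omega$ for the Euclidean projection onto $\Omega$.

Feasible direction methods \cite{bertsekas}, among them the spectral projected gradient method \cite{spg}, are standard tools for \eqref{eq:problem}. There are several ways of adding Polyak's momentum term $x_k-x_{k-1}$ \cite{polyak} to a projection method. One can project the whole heavy-ball step, as in \cite{ipiano}. Lapucci and Scuppa \cite{LS} project every trial point of a curvilinear backtracking, and obtain stationary accumulation points even for nonconvex sets and non-monotone rules. Lapucci et al.\ \cite{LLLSS} project the gradient and momentum steps separately, and prove an $O(\rho^{-2})$ iteration bound for accuracy $\rho$. No deterministic first-order method can improve on this order of gradient evaluations \cite{CDHS,HMT}.

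Donnini and Mansueto \cite{DM}, building on the unconstrained framework of \cite{DLM}, avoid projecting the momentum at all. Their method backtracks along a parabola that is tangent to a feasible descent direction and ends at the heavy-ball point. Infeasible trial points are simply rejected, and momentum is discarded only if it violates a constraint that is active up to a tolerance $\eps_k$. Their main result \cite[Proposition 3.7]{DM} asserts that all accumulation points are stationary for any decreasing sequence $\{\eps_k\}$.

Three questions motivate the present work: (i) methods whose steps are cut short by the boundary may \emph{jam} at nonstationary points \cite{wolfe,zoutendijk}, and the step of the proof in \cite{DM} that excludes this is not justified when $\eps_k\to0$, which is the intended regime; (ii) for non-monotone searches, stationarity of every accumulation point is left open in \cite[Section 4.1]{DM}; (iii) no complexity bound is given there, and the unconstrained bound of \cite{DLM} assumes that the heavy-ball step is at most a multiple of the gradient in norm.

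We address all three without changing the basic iteration. Our main result, Theorem \ref{thm:main}, is that global convergence holds if and only if
\begin{equation}
\label{eq:C}
\sum_{k=1}^\infty\ \sup_{j\ge k}\ \eps_j^{1/(2j)}=+\infty. \tag{C}
\end{equation}
Thus the tolerances may vanish as fast as $(k!)^{-2}$, but the assertion of \cite{DM} is false for $(k!)^{-3}$. In the positive direction we also remove the differentiability of the constraints and the boundedness assumption on the momentum directions, and we allow non-monotone searches. Our second result, Theorem \ref{thm:complexity}, determines the worst-case iteration count for every schedule that decreases at most geometrically. The choices $\eps_k=\eps_0/\sqrt{k+1}$ and $\eps_k=\kappa\|x_k-x_{k-1}\|$ give the optimal order $\rho^{-2}$, with one projection per iteration and arbitrary bounded momentum coefficients. Geometric tolerances, the type used in the experiments of \cite{DM}, are convergent but exponentially slow in the worst case.

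Both results rest on one observation. If a constraint blocks the search after a string of short steps, then its linearized slack must have shrunk, at each of those steps, by a factor of the order of the squared stepsize. Carleman's inequality turns this product estimate into a lower bound on the sum of the stepsizes.

Section \ref{sec:prelim} collects definitions and describes the result of \cite{DM}. Section \ref{sec:main} states the algorithm and proves that \eqref{eq:C} is necessary and sufficient. Section \ref{sec:further} treats non-monotone searches and complexity, and Section \ref{sec:conclusions} concludes. Three proofs are placed in Appendix \ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We use two standard notions; see \cite[Section 2.2]{bertsekas}.

\begin{definition}
A point $\bar x\in\Omega$ is \emph{stationary} for \eqref{eq:problem} if $\nabla f(\bar x)^\top(x-\bar x)\ge0$ for all $x\in\Omega$.
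\end{definition}

The stationary points are the zeros in $\Omega$ of the continuous function
\[
\chi(x)=\|\Pi_\Omega[x-\nabla f(x)]-x\|,
\]
so they form a closed set. Given iterates $x_k$ and directions $d_k$, we set
\[
v_k=x_k-x_{k-1},\qquad \Delta_k=-\nabla f(x_k)^\top d_k .
\]

\begin{definition}
\label{def:gr}
The sequence $\{d_k\}$ is \emph{gradient-related} if, whenever a subsequence $\{x_k\}_{k\in K}$ converges to a nonstationary point, $\{d_k\}_{k\in K}$ is bounded and $\liminf_{k\in K}\Delta_k>0$.
\end{definition}

The main example is the projected gradient direction
\begin{equation}
\label{eq:pg}
d_k=\Pi_\Omega[x_k-\eta_k\nabla f(x_k)]-x_k,\qquad 0<\eta_{\min}\le\eta_k\le\eta_{\max}.
\end{equation}
It satisfies $\Delta_k\ge\|d_k\|^2/\eta_k$ and $\|d_k\|\ge\min\{1,\eta_k\}\chi(x_k)$ \cite[Proposition 2.1 and Lemma 2.1]{LLLSS}. Hence
\begin{equation}
\label{eq:strong}
\Delta_k\ge c_1\|d_k\|^2,\qquad \Delta_k\ge c_2\,\chi(x_k)^2,
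\end{equation}
with $c_1=1/\eta_{\max}$ and $c_2=\min\{\eta_{\min},1/\eta_{\max}\}$.

We also need a classical inequality, which applies to finite sums by padding with zeros.

\begin{lemma}[Carleman's inequality {\cite[Theorem 334]{HLP}}]
\label{lem:carleman}
For nonnegative numbers $\lambda_1,\lambda_2,\dots$ we have $\sum_{k\ge1}(\lambda_1\cdots\lambda_k)^{1/k}\le \e\sum_{k\ge1}\lambda_k$.
\end{lemma}

\subsection{The Curve Search Method for Constrained Optimization}

The method of \cite{DM} takes a descent direction $d_k$ with $x_k+d_k\in\Omega$, forms $s_k=\alpha d_k+\beta v_k$, and performs an Armijo search along
\begin{equation}
\label{eq:curve}
\gamma_k(t)=x_k+td_k+t^2(s_k-d_k),\qquad t\in[0,1].
\end{equation}
This curve may leave $\Omega$ immediately. To prevent that, one fixes $\tilde t\in(0,1)$, defines
\begin{equation}
\label{eq:active}
\tilde x_k=x_k+\tilde t d_k,\qquad \tilde I_k=\{i\in[m]\mid g_i(\tilde x_k)\ge-\eps_k\},
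\end{equation}
and replaces $s_k$ by $d_k$ if $x_k+s_k$ violates a constraint in $\tilde I_k$.

Proposition 3.7 of \cite{DM} assumes continuously differentiable constraints, gradient-related directions, a bounded sequence $\{s_k\}$, decreasing tolerances, and compactness of
\[
\mathcal L_0=\{x\in\Omega\mid f(x)\le f(x_0)\}.
\]
Case (iii) of its proof finds a constraint $i$ such that $g_i(\tilde x_k)$ has a nonnegative limit along a subsequence, and infers that $g_i(\tilde x_k)\ge-\eps_k$ eventually. This is valid if $\inf_k\eps_k>0$. When $\eps_k\to0$, however, one has to compare the speeds at which the two quantities vanish.

\section{A Sharp Convergence Condition for the Curvilinear Method}
\label{sec:main}

We begin by naming the condition that settles this comparison.

\begin{definition}
For a nonnegative sequence $\{\eps_k\}$ and $k\ge1$, let $E_k=\sup_{j\ge k}\eps_j^{1/(2j)}$. The sequence satisfies the \emph{Carleman condition} \eqref{eq:C} if $\sum_kE_k=+\infty$.
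\end{definition}

The name reflects the resemblance to Carleman's criteria for quasi-analytic classes and moment problems. The sequence need not be monotone.

\begin{example}
Condition \eqref{eq:C} holds whenever $\limsup_k\eps_k^{1/k}>0$, in particular for positive constant, polynomial and geometric tolerances. For $\eps_k=(k!)^{-a}$ with $a>0$, Stirling's formula gives $E_k=\Theta(k^{-a/2})$, so \eqref{eq:C} holds exactly when $a\le2$. It fails for $\eps_k\equiv0$.
\end{example}

\subsection{Algorithmic Scheme}

Algorithm \ref{alg:cs} is the method of \cite{DM}, written with variable coefficients and with a slack $\nu_k\ge0$ in the Armijo condition, in the manner of \cite{GS}.

\begin{algorithm}[ht]
\caption{Heavy-ball curve search}
\label{alg:cs}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\Omega$, $B\ge1$, $\tilde t,\delta,\sigma\in(0,1)$
\STATE Set $k=0$ and $x_{-1}=x_0$
\WHILE{$x_k$ is not stationary}
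\STATE Choose $d_k$ with $x_k+d_k\in\Omega$ and $\Delta_k>0$
\STATE Choose $\alpha_k,\beta_k\in[0,B]$, $\eps_k\ge0$ and $\nu_k\ge0$
\STATE Set $s_k=\alpha_kd_k+\beta_kv_k$ and compute $\tilde I_k$ by \eqref{eq:active}
\IF{$k=0$ or $g_i(x_k+s_k)>0$ for some $i\in\tilde I_k$}
\STATE \emph{Reset}: $\alpha_k=1$, $\beta_k=0$, $s_k=d_k$
\ENDIF
\STATE With $\gamma_k$ as in \eqref{eq:curve}, let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that
\[
\gamma_k(t)\in\Omega\quad\text{and}\quad f(\gamma_k(t))\le f(x_k)+\nu_k-\sigma t\Delta_k
\]
\STATE Set $x_{k+1}=\gamma_k(t_k)$ and $k=k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By \emph{constant coefficients} we mean that the same $\alpha,\beta>0$ are chosen before every reset test. With constant coefficients and $\nu_k\equiv0$ we recover \cite[Algorithm 1]{DM}. The spectral rescaling and the adaptive momentum of \cite[Section 4]{DM} only modify $\beta_k$ within a bounded range, so they are covered too.

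We will often write the curve as
\begin{equation}
\label{eq:ab}
\gamma_k(t)=x_k+a_k(t)d_k+b_k(t)v_k,\qquad a_k(t)=t(1-t)+\alpha_kt^2,\quad b_k(t)=\beta_kt^2,
\end{equation}
where $t(1-t)\le a_k(t)\le Bt$ and $0\le b_k(t)\le Bt^2$ on $[0,1]$. For smooth constraints, the next lemma follows from \cite[Lemma 2.6 and Proposition 3.5]{DM}. Appendix \ref{app:proofs} has a proof in our setting.

\begin{lemma}
\label{lem:defined}
At every iteration, $g_i(\gamma_k(t))\le0$ for all $i\in\tilde I_k$ and $t\in[0,1]$, and the stepsize $t_k$ exists.
\end{lemma}

A finite run ends at a stationary point, so all asymptotic statements below refer to infinite runs.

\subsection{Convergence Analysis}

We first prove the product estimate announced in the Introduction. Throughout, $\tau_0=1/(4B)$ and empty products equal one.

\begin{proposition}
\label{prop:product}
Let $0\le p\le k$ and $t\in(0,\tau_0]$. Suppose that $t_j\le\tau_0$ for $p\le j<k$ and that $\gamma_k(t)\notin\Omega$. Suppose also that all the $g_i$ are $G$-Lipschitz on an open set containing the feasible points of the segment $[\tilde x_k,\gamma_k(t)]$. Then
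\begin{equation}
\label{eq:product}
\eps_k<3BG\,t\,\|v_p\|\prod_{j=p}^{k-1}\bigl(4Bt_j^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The feasible points of the segment form a closed subsegment that contains $\tilde x_k$ but not $\gamma_k(t)$. Take a point $z$ of the segment just beyond its end, still in the given open set, and an index $i$ with $g_i(z)>0$. Since $g_i(\tilde x_k)\le0$, convexity gives $g_i(\gamma_k(t))>0$. By Lemma \ref{lem:defined}, $i\notin\tilde I_k$.

Choose $\xi\in\partial g_i(z)$, so that $\|\xi\|\le G$, and define the affine function
\[
\ell(x)=-g_i(z)-\xi^\top(x-z)\ \ge\ -g_i(x).
\]
Then $\ell\ge0$ on $\Omega$ and $\ell(\tilde x_k)>\eps_k$. As $\ell(z)<0\le\ell(\tilde x_k)$, we also have $\ell(\gamma_k(t))<0$.

We follow this single function backwards in time. Put $u_j=\ell(x_j)\ge0$ and $\hat u_j=\ell(x_j+d_j)\ge0$. For $r\in(0,\tau_0]$ we have $r/2\le a_j(r)\le1/2$, so \eqref{eq:ab} gives
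\begin{equation}
\label{eq:slack}
\begin{aligned}
\ell(\gamma_j(r))&=\bigl(1-a_j(r)+b_j(r)\bigr)u_j+a_j(r)\hat u_j-b_j(r)u_{j-1}\\
&\ge\tfrac12u_j+\tfrac r2\hat u_j-Br^2u_{j-1}.
\end{aligned}
\end{equation}
Taking $j=k$ and $r=t$ yields $u_k+t\hat u_k<2Bt^2u_{k-1}$. Therefore
\begin{equation}
\label{eq:laststep}
\eps_k<\ell(\tilde x_k)\le\max\{u_k,\hat u_k\}<2Bt\,u_{k-1},\qquad u_k\le\tfrac14u_{k-1}.
\end{equation}
Now let $p\le j<k$ and suppose that $u_{j+1}\le u_j/4$. With $r=t_j$, inequality \eqref{eq:slack} gives $u_j/4\ge u_j/2-Bt_j^2u_{j-1}$, whence
\[
u_j\le4Bt_j^2\,u_{j-1}\le\tfrac14u_{j-1}.
\]
By backward induction this holds for all $p\le j<k$. Thus $u_{k-1}\le u_{p-1}\prod_{j=p}^{k-1}(4Bt_j^2)$ and $u_p\le u_{p-1}/4$. The latter implies
\[
u_{p-1}\le\tfrac43(u_{p-1}-u_p)\le\tfrac43G\|v_p\|.
\]
Substituting into \eqref{eq:laststep} proves \eqref{eq:product}.
\end{proof}

The asymptotic analysis uses the following assumption. When $\nu_k\equiv0$, its first part follows from the compactness of $\mathcal L_0$.

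\begin{assumption}
\label{ass:basic}
The sequence $\{x_k\}$ is bounded and $\{d_k\}$ is gradient-related.
\end{assumption}

\begin{lemma}
\label{lem:local}
Let Assumption \ref{ass:basic} hold and let $S\subseteq\Omega$ be a compact set without stationary points.
\begin{enumerate}
\item[(i)] There are $c,C>0$ and $\hat t\in(0,1]$ such that, whenever $x_k\in S$, we have $\Delta_k\ge c$, $\|\gamma_k(t)-x_k\|\le Ct$ for $t\in[0,1]$, and
\begin{equation}
\label{eq:mono}
f(\gamma_k(t))\le f(x_k)-\sigma t\Delta_k\qquad\text{for all }t\in[0,\hat t].
\end{equation}
\item[(ii)] If $x_k\in S$ for all large $k$ and $\sum_kt_k<\infty$, then $\sum_kE_k<\infty$ and $\eps_k/\|v_k\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Over the indices with $x_k\in S$, the numbers $\|d_k\|$ and $1/\Delta_k$ are bounded. Otherwise, compactness of $S$ would give a subsequence contradicting Definition \ref{def:gr}. Since $\{v_k\}$ is bounded, $s_k$ is bounded over the same indices, which gives $C$. As $\nabla f$ is uniformly continuous on bounded sets,
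\[
f(\gamma_k(t))=f(x_k)-t\Delta_k+o(t)\qquad(t\to0)
\]
uniformly over these indices. Since $(1-\sigma)\Delta_k\ge(1-\sigma)c>0$, inequality \eqref{eq:mono} follows.

(ii) Choose $p\ge1$ such that $x_k\in S$ and $t_k/\delta\le\min\{\hat t,\tau_0\}$ for all $k\ge p$. For such $k$, the trial value $t_k/\delta$ was rejected although it satisfies \eqref{eq:mono}. Hence $\gamma_k(t_k/\delta)\notin\Omega$. The segments $[\tilde x_k,\gamma_k(t_k/\delta)]$ lie in one open ball, on which the convex functions $g_i$ have a common Lipschitz constant $G$.

Proposition \ref{prop:product} with an empty product gives $\eps_k<3BG(t_k/\delta)\|v_k\|$. Thus $v_k\ne0$ for $k\ge p$, and $\eps_k/\|v_k\|\to0$. Applied from the index $p$, the same proposition gives a constant $A\ge1$ with
\[
\eps_k\le A\prod_{j=p}^{k-1}\bigl(2\sqrt B\,t_j\bigr)^2\qquad\text{for all }k\ge p.
\]
Let $\lambda_1=\dots=\lambda_p=A$, and let $\lambda_{p+1}\ge\lambda_{p+2}\ge\cdots$ be the decreasing rearrangement of the numbers $2\sqrt B\,t_j\le1$, $j\ge p$. The sequence $\{\lambda_k\}$ is nonincreasing and summable, and $\eps_k\le(\lambda_1\cdots\lambda_k)^2$ for $k\ge p$. The geometric means of a nonincreasing sequence are nonincreasing, so
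\[
E_k\le(\lambda_1\cdots\lambda_k)^{1/k}\qquad\text{for all }k\ge p.
\]
In particular every $E_k$ is finite, and Lemma \ref{lem:carleman} gives $\sum_kE_k<\infty$.
\end{proof}

Part (ii) suggests two ways of choosing the tolerances, by a schedule or from the last displacement.

\begin{assumption}
\label{ass:tol}
Either \eqref{eq:C} holds, or there is $\kappa>0$ such that $\eps_k\ge\kappa\|v_k\|$ for all $k$.
\end{assumption}

\begin{proposition}
\label{prop:sufficient}
Let Assumptions \ref{ass:basic} and \ref{ass:tol} hold. Suppose that $\sum_k\nu_k<\infty$ or, more generally, that $\nu_k\to0$ and $\{f(x_k)\}$ converges. Then every accumulation point of $\{x_k\}$ is stationary.
\end{proposition}

\begin{proof}
If $\sum_k\nu_k<\infty$, then $f(x_k)+\sum_{j\ge k}\nu_j$ is nonincreasing and bounded below, so $\{f(x_k)\}$ converges. In either case,
\begin{equation}
\label{eq:tdelta}
0\le\sigma t_k\Delta_k\le f(x_k)-f(x_{k+1})+\nu_k\longrightarrow0 .
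\end{equation}
Suppose that $\bar x$ is a nonstationary accumulation point. Choose $r>0$ so that $S=\{x\in\Omega\mid\|x-\bar x\|\le r\}$ contains no stationary point, and take $c,C,\hat t$ from Lemma \ref{lem:local}(i). By \eqref{eq:tdelta}, there is $k_0$ such that $t_k\le\hat t$ whenever $k\ge k_0$ and $x_k\in S$. For these $k$, \eqref{eq:mono} gives
\begin{equation}
\label{eq:length}
\|x_{k+1}-x_k\|\le Ct_k\le\frac{C}{\sigma c}\bigl(f(x_k)-f(x_{k+1})\bigr).
\end{equation}
We now use a familiar capture argument (cf.\ \cite{AMA}). Pick $p\ge k_0$ such that $\|x_p-\bar x\|<r/2$ and $\frac{C}{\sigma c}|f(x_p)-f(x_k)|<r/2$ for all $k\ge p$. If $x_p,\dots,x_k\in S$, summing \eqref{eq:length} shows that $\|x_{k+1}-x_p\|<r/2$, so $x_{k+1}\in S$. Hence $x_k\in S$ for all $k\ge p$, and \eqref{eq:length} gives $\sum_kt_k<\infty$. Lemma \ref{lem:local}(ii) now contradicts Assumption \ref{ass:tol}.
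\end{proof}

The Carleman condition cannot be weakened, whatever the other parameters are.

\begin{proposition}
\label{prop:necessary}
Let $\alpha,\beta,\eta>0$ and $\tilde t,\delta,\sigma\in(0,1)$, and let $\{\eps_k\}$ violate \eqref{eq:C}. There are a linear objective, four affine constraints describing $[0,3]^2$, and a feasible $x_0$ with the following property. Algorithm \ref{alg:cs}, with constant coefficients $\alpha,\beta$, directions \eqref{eq:pg} with $\eta_k\equiv\eta$, and any slacks $\nu_k\ge0$, converges to a nonstationary point.
\end{proposition}

\begin{proof}
Write $x=(y,u)$ and let $f(y,u)=(u-y)/\eta$. The only stationary point in $[0,3]^2$ is $(3,0)$. At feasible points with $y\le2$, the direction \eqref{eq:pg} is $(1,-\min\{u,1\})$. We prescribe the stepsizes, construct a matching starting point, and then check the run.

\emph{1. The stepsizes.} Let $\bar r=(1-\delta)/4$. Choose powers $t_k$ of $\delta$, for $k\ge1$, so that with $a_k=t_k(1-t_k)+\alpha t_k^2$ and $b_k=\beta t_k^2$,
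\begin{equation}
\label{eq:choice}
t_k\le1-\sigma\ \text{ for all }k,\qquad\sum_{k\ge1}(a_k+b_k)\le\frac{\bar r}2,\qquad \frac{b_k}2\ge E_k^2\ \text{ for all large }k.
\end{equation}
This is possible because $\sum_kE_k<\infty$. Beyond a sufficiently large index, take the smallest power of $\delta$ that is at least $\sqrt{2/\beta}\,E_k+2^{-k}$. Take the finitely many remaining $t_k$ sufficiently small.

\emph{2. The starting point and the constraints.} The continuous function
\[
\Phi_k(r)=\frac{b_k}{1-a_k+b_k-r}
\]
maps $[0,\bar r]$ into $[b_k/2,\ b_k/(1-2\bar r)]\subset(0,\bar r]$. For each $N$, start from $r_{N+1}=0$ and solve $r_k=\Phi_k(r_{k+1})$ backwards. A diagonal subsequence as $N\to\infty$ gives a sequence with
\begin{equation}
\label{eq:ratios}
r_k=\Phi_k(r_{k+1}),\qquad \frac{b_k}2\le r_k\le\frac{b_k}{1-2\bar r}\le\bar r\qquad(k\ge1).
\end{equation}
Set $u_0=1/(1-r_1)\in(1,4/3)$ and $u_k=r_ku_{k-1}$. Then $u_1=u_0-1$, and for $k\ge1$ we have $u_k\in(0,1)$ and
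\begin{equation}
\label{eq:urec}
u_{k+1}=(1-a_k+b_k)u_k-b_ku_{k-1}.
\end{equation}
Since $\{E_k\}$ is nonincreasing, $\eps_k\le E_k^{2k}\le\prod_{j=1}^kE_j^2$. On the other hand, $u_k\ge\prod_{j=1}^k(b_j/2)$. By \eqref{eq:choice}, the ratio $\eps_k/u_k$ is bounded. Choose $\Gamma>0$ with $\Gamma(1-\tilde t)u_k>\eps_k$ for all $k\ge1$, and set
\[
g(y,u)=\Gamma\,(-y,\ y-3,\ -u,\ u-3),\qquad x_0=(0,u_0).
\]

\emph{3. The run.} Let $y_0=0$, $y_1=1$ and $y_{k+1}=y_k+a_k+b_k(y_k-y_{k-1})$. By induction, $0<y_{k+1}-y_k\le a_k+b_k$ for $k\ge1$, so $y_k\in[1,2]$ for $k\ge1$. We claim that $x_k=(y_k,u_k)$ for all $k$.

Iteration $0$ is a reset with $d_0=(1,-1)$. The unit step is accepted because $f$ is linear, so $x_1=(1,u_1)$. Assume the claim up to some $k\ge1$. Then $d_k=(1,-u_k)$, and $\tilde x_k$ has distance at least $(1-\tilde t)u_k$ from each side of the square. Hence $\tilde I_k=\emptyset$ and there is no reset.

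For $t\in[t_k/\delta,1]$, the second coordinate of $\gamma_k(t)$ is at most
\[
u_k-\beta t^2(u_{k-1}-u_k)\le u_{k-1}b_k\left(\frac1{1-2\bar r}-\frac{1-\bar r}{\delta^2}\right)<0,
\]
by \eqref{eq:ratios} and $1-2\bar r>\delta$. All these trial values are rejected. By \eqref{eq:urec}, $\gamma_k(t_k)=(y_{k+1},u_{k+1})$, which is feasible. Moreover $a_k\ge t_k(1-t_k)\ge\sigma t_k$ and $f(x_k)<f(x_{k-1})$, so
\[
f(\gamma_k(t_k))-f(x_k)=-a_k\Delta_k+b_k\bigl(f(x_k)-f(x_{k-1})\bigr)\le-\sigma t_k\Delta_k .
\]
The value $t_k$ is therefore accepted, which proves the claim. Finally, $x_k\to(\bar y,0)$ with $\bar y\le2$, and this point is not stationary.
\end{proof}

For decreasing tolerances that violate \eqref{eq:C}, this example satisfies all the hypotheses of \cite[Propositions 3.7 and 4.2]{DM}. Both statements therefore need a restriction on $\{\eps_k\}$. Propositions \ref{prop:sufficient} and \ref{prop:necessary} together give our main result.

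\begin{theorem}
\label{thm:main}
Fix $\alpha,\beta>0$, $\tilde t,\delta,\sigma\in(0,1)$ and a nonnegative sequence $\{\eps_k\}$. Consider Algorithm \ref{alg:cs} with constant coefficients and $\nu_k\equiv0$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every problem \eqref{eq:problem} and starting point with $\mathcal L_0$ compact, every accumulation point of every run with gradient-related directions is stationary;
\item[(ii)] the tolerances satisfy the Carleman condition \eqref{eq:C}.
\end{enumerate}
\end{theorem}

\section{Further Developments of the Convergence Theory}
\label{sec:further}

We first specialize the analysis to the usual non-monotone rules, and then make it quantitative.

\subsection{Non-monotone Curve Search}

Fix an integer $M\ge1$ and let $F_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. A \emph{max-type rule} with damping factor $\theta\in[0,1]$ is any choice of slacks with
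\begin{equation}
\label{eq:max}
0\le\nu_k\le\theta\bigl(F_k-f(x_k)\bigr).
\end{equation}
The case $\theta=1$ contains the rule of Grippo, Lampariello and Lucidi \cite{GLL}, including the variable-memory form used in \cite{DM}. Damping was proposed in \cite{AAN}. The \emph{average-type rule} of Zhang and Hager \cite{ZH} can be written as
\begin{equation}
\label{eq:avg}
\nu_k=R_k-f(x_k),\qquad R_0=f(x_0),\qquad R_{k+1}=\theta_kR_k+(1-\theta_k)f(x_{k+1}),
\end{equation}
with $\theta_k\in[0,\theta]$. These rules fit the summable-slack setting of \cite{GS} when $\theta<1$; see Appendix \ref{app:proofs} for the proof.

\begin{lemma}
\label{lem:slacks}
Under \eqref{eq:max} or \eqref{eq:avg}, all iterates lie in $\mathcal L_0$. Under \eqref{eq:max}, $\{F_k\}$ is nonincreasing. If $\theta<1$ and $f\ge\flow$ on $\Omega$, then both rules satisfy
\[
\sum_k\nu_k\le M(1-\theta)^{-M}\bigl(f(x_0)-\flow\bigr).
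\]
\end{lemma}

\begin{proposition}
\label{prop:nonmonotone}
Let $\mathcal L_0$ be compact, let $\{d_k\}$ be gradient-related, and let Assumption \ref{ass:tol} hold.
\begin{enumerate}
\item[(i)] Under \eqref{eq:max} or \eqref{eq:avg} with $\theta<1$, every accumulation point is stationary.
\item[(ii)] Under \eqref{eq:max} with $\theta=1$, at least one accumulation point is stationary.
\item[(iii)] Under \eqref{eq:max} with $\theta=1$, every accumulation point is stationary provided that $v_{k+1}\to0$ along every subsequence on which $t_k\Delta_k\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assumption \ref{ass:basic} holds by Lemma \ref{lem:slacks}, and (i) follows from that lemma and Proposition \ref{prop:sufficient}. In the remaining cases $F_k$ decreases to a finite limit $F^*$, and
\begin{equation}
\label{eq:gll}
f(x_{k+1})\le F_k-\sigma t_k\Delta_k .
\end{equation}

(ii) If the claim fails, Lemma \ref{lem:local} applies with $S$ equal to the closure of $\{x_k\}$. Let $\zeta=\sigma c\hat t/2$ and choose $p$ with $F_p\le F^*+\zeta$. For $k\ge p$, a step with $t_k>\hat t$ gives $f(x_{k+1})\le F^*-\zeta$ by \eqref{eq:gll}. A step with $t_k\le\hat t$ does not increase $f$, by \eqref{eq:mono}. A single step of the first kind would thus keep all later values at most $F^*-\zeta$, contradicting $F_k\ge F^*$. Hence $t_k\le\hat t$ and $\sigma ct_k\le f(x_k)-f(x_{k+1})$ for all $k\ge p$. So $\sum_kt_k<\infty$, and Lemma \ref{lem:local}(ii) contradicts Assumption \ref{ass:tol}.

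(iii) We use the backward induction of \cite{GLL}. Choose $l(k)\in[k,k+M]$ with $f(x_{l(k)})=F_{k+M}$. Suppose that $f(x_{l(k)-i})\to F^*$, as is true for $i=0$, and put $j=l(k)-i-1$. By \eqref{eq:gll}, $t_j\Delta_j\to0$, so $x_{j+1}-x_j\to0$. Uniform continuity of $f$ on $\mathcal L_0$ gives $f(x_j)\to F^*$, which is the same statement for $i+1$. Every $k$ equals $l(k)-i$ for some $i\in\{0,\dots,M\}$. Hence $f(x_k)\to F^*$ and $\nu_k\to0$, and Proposition \ref{prop:sufficient} applies.
\end{proof}

The unconstrained result \cite[Proposition 5]{DLM} assumes that $\|\gamma_k(t)-x_k\|$ is bounded by a fixed function of $t\|d_k\|$ that tends to zero at the origin. For directions satisfying \eqref{eq:strong} we have $(t_k\|d_k\|)^2\le t_k\Delta_k/c_1$, so that assumption implies the proviso in (iii). For such directions, this is the constrained extension asked for in \cite[Section 4.1]{DM}.

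The proviso cannot be dropped, even for convex problems. The next example is in the spirit of the heavy-ball cycle of \cite{LRP}, arranged so that the search accepts every step.

\begin{example}
\label{ex:gll}
Let $\Omega=[-5,5]$. Let $f$ be even, with $f'$ interpolating linearly the points
\[
(0,0),\quad(1,0),\quad(2,\tfrac32),\quad(3,5),\quad(4,\tfrac{13}2),\quad(5,7),
\]
and constant on $[5,\infty)$. Then $f$ is convex and $f'$ is Lipschitz. Take $x_0=5$, directions \eqref{eq:pg} with $\eta_k\equiv1$, $\alpha=1$, $\beta=1/2$, $\sigma\le1/16$, any tolerances, and $\nu_k=F_k-f(x_k)$ with any $M\ge1$. We claim that
\[
x_{2j}=(-1)^jh_j,\qquad x_{2j+1}=(-1)^{j+1}l_j,\qquad\text{where } h_j=3+2^{1-j},\quad l_j=1+2^{-j}.
\]
We have $f'(h_0)=7$, $f'(h_j)=(3h_j+1)/2$ for $j\ge1$, and $f'(l_j)=3(l_j-1)/2$. At all these points $x-f'(x)\in\Omega$, so $d_k=-f'(x_k)$. The first trial point is $5-7=-l_0$. The identities
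\[
l_j-f'(l_j)+\tfrac12(l_j+h_j)=h_{j+1},\qquad h_{j+1}-f'(h_{j+1})+\tfrac12(h_{j+1}-l_j)=-l_{j+1}
\]
show that each later point $x_k+s_k$ is the next claimed iterate. It is feasible, so no further reset occurs. All unit steps are accepted, because
\[
f(h_j)-f(l_j)\ge f(3)-f(2)=\tfrac{13}4\ge\sigma f'(h_j)^2,\qquad f(h_j)-f(h_{j+1})\ge5\cdot2^{-j}\ge\sigma f'(l_j)^2,
\]
and $F_{2j},F_{2j+1}\ge f(h_j)$. Hence the nonstationary points $\pm3$ are accumulation points.
\end{example}

\subsection{Worst-Case Complexity}

We now count iterations until $\chi(x_k)\le\rho$. With the directions \eqref{eq:pg}, an iteration uses one gradient and one projection.

\begin{assumption}
\label{ass:smooth}
There are $L,G>0$ such that $\nabla f$ is $L$-Lipschitz on $\Omega$ and every $g_i$ is $G$-Lipschitz on an open set containing $\Omega$. The directions satisfy \eqref{eq:strong} for some $c_1,c_2>0$. Moreover, $f\ge\flow$ on $\Omega$ and
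\[
D:=f(x_0)-\flow+\sum_k\nu_k<\infty .
\]
\end{assumption}

A constant $G$ exists if the constraints are affine or $\Omega$ is compact. Lemma \ref{lem:slacks} bounds $D$ for both non-monotone rules with $\theta<1$.

Given $q\in(0,1]$, we call the tolerances \emph{$q$-regular} if $0<q\eps_k\le\eps_{k+1}\le\eps_k$ for all $k$. For such tolerances and $\rho>0$, define
\begin{equation}
\label{eq:W}
\Lambda_k=\e+\log^+\frac{\rho}{\eps_k},\qquad w_k=\frac{\log\Lambda_k}{\Lambda_k},\qquad W_\rho(N)=\sum_{k=0}^{N-1}w_k,
\end{equation}
where $\log^+=\max\{\log,0\}$. Then $0\le\Lambda_{k+1}-\Lambda_k\le\log(1/q)$, and $\{w_k\}$ is nonincreasing with values in $(0,1)$. The quantity $W_\rho(N)$ acts as the effective number of iterations.

\begin{proposition}
\label{prop:upper}
Let Assumption \ref{ass:smooth} hold, and suppose that $\chi(x_k)>\rho$ for all $k<N$.
\begin{enumerate}
\item[(i)] If the tolerances are $q$-regular, then $W_\rho(N)\le CD\rho^{-2}$.
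\item[(ii)] If $\eps_k\ge\kappa\|v_k\|$ for all $k$, with $\kappa>0$, then $N\le CD\rho^{-2}$.
\end{enumerate}
The constant $C$ depends only on $B,\delta,\sigma,L,G,c_1,c_2$ and on $q$ or $\kappa$, respectively.
\end{proposition}

\begin{proof}
Put $\omega=c_2\rho^2$, $\pi_k=t_k\Delta_k/\omega$, $z_k=L\|v_k\|^2/\omega$ and $\nu_{-1}=0$. For $k<N$ we have $\Delta_k\ge\omega$. Summing the acceptance conditions gives
\begin{equation}
\label{eq:budget}
\sum_{k<N}t_k\le\sum_{k<N}\pi_k\le\frac{D}{\sigma\omega}.
\end{equation}

\emph{1. The momentum is seldom large.} Let $C_1=2B^2\max\{L/c_1,2\}$. By \eqref{eq:ab} and \eqref{eq:strong},
\[
z_{k+1}\le\frac{2LB^2}{\omega}\bigl(t_k^2\|d_k\|^2+t_k^4\|v_k\|^2\bigr)\le C_1\pi_k\Bigl(1+\frac{z_k}2\Bigr).
\]
Hence $1+z_{k+1}\le(1+C_1\pi_k)(1+z_k/2)$. Taking logarithms, summing, and using $z_0=0$, we obtain
\[
\sum_{k<N}\log\frac{1+z_k}{1+z_k/2}\le C_1\sum_{k<N}\pi_k .
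\]
All terms on the left are nonnegative, and those with $z_k\ge1/2$ are at least $\log(6/5)$. By \eqref{eq:budget}, there are $O(D/\omega)$ indices $k<N$ with $z_k\ge1/2$.

\emph{2. Most short steps are caused by the boundary.} Suppose that $z_k<1/2$ and $\nu_{k-1}\le\omega/2$. The descent lemma gives
\[
\nabla f(x_k)^\top v_k\le f(x_k)-f(x_{k-1})+\tfrac L2\|v_k\|^2\le\nu_{k-1}+\tfrac\omega4\le\Delta_k .
\]
If $\gamma_k(t)\in\Omega$, a second application of the descent lemma yields
\[
\begin{aligned}
f(\gamma_k(t))-f(x_k)&\le-a_k(t)\Delta_k+b_k(t)\Delta_k+La_k(t)^2\|d_k\|^2+Lb_k(t)^2\|v_k\|^2\\
&\le-t\Delta_k+C_2t^2\Delta_k,
\end{aligned}
\]
where $C_2=1+B+B^2(1+L/c_1)$. Let $\tau=\min\{\tau_0,(1-\sigma)/C_2\}$, and in case (ii) replace $\tau$ by $\min\{\tau,\kappa/(3BG)\}$. At such an iteration, every feasible trial value $t\le\tau$ satisfies the decrease condition.

Call an index $k<N$ \emph{blocked} if $z_k<1/2$, $\nu_{k-1}\le\omega/2$ and $t_k\le\delta\tau$. At a blocked index the value $t_k/\delta\le\tau$ was rejected, so $\gamma_k(t_k/\delta)\notin\Omega$. By Step 1, \eqref{eq:budget} and $\sum_k\nu_k\le D$, the number $U$ of unblocked indices is $O(D/\omega)$.

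In case (ii), Proposition \ref{prop:product} with $p=k$ would give $\eps_k<3BG\tau\|v_k\|\le\kappa\|v_k\|$ at a blocked index. So there is none, $N=U$, and (ii) is proved.

\emph{3. Strings of blocked indices.} In case (i), let $P$ be a maximal interval of blocked indices and $p$ its first element. Define
\[
C_3=q^{-2}+\log^+\bigl(G\sqrt{c_2/L}\bigr),\qquad\Lambda_k'=\Lambda_k+C_3,\qquad w_k'=\frac{\log\Lambda'_k}{\Lambda'_k}\ge\frac{w_k}{1+C_3}.
\]
Since $\|v_p\|\le\rho\sqrt{c_2/L}$ and $3B\tau\le1$, Proposition \ref{prop:product} gives
\begin{equation}
\label{eq:prodlower}
\prod_{j=p}^{k-1}\bigl(2\sqrt B\,t_j\bigr)^2\ge\exp(-\Lambda_k')\qquad\text{for all }k\in P.
\end{equation}
We split $P$ into two parts.
\begin{enumerate}
\item[(a)] Suppose that $(k-p)w_k'\ge1$. Then \eqref{eq:prodlower} implies
\[
\Bigl(\prod_{j=p}^{k-1}2\sqrt B\,t_j\Bigr)^{1/(k-p)}\ge\exp\bigl(-\tfrac12\Lambda'_kw'_k\bigr)=(\Lambda_k')^{-1/2}\ge w'_k .
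\]
By Lemma \ref{lem:carleman}, the sum of $w_k'$ over these indices is at most $2\e\sqrt B\sum_{j\in P}t_j$.
\item[(b)] Suppose that $(k-p)w_k'<1$. Since $\log\Lambda_k'\ge2\log(1/q)$,
\[
\Lambda'_k-\Lambda'_p\le(k-p)\log(1/q)\le\tfrac12\Lambda_k'.
\]
Thus $w'_k\ge w'_p/2$ and $k-p<2/w'_p$. The sum of $w'_k$ over these indices is at most $(1+2/w'_p)w'_p\le3$.
\end{enumerate}
The index $0$ is unblocked, because $\gamma_0$ lies in $\Omega$. Each maximal interval is therefore preceded by an unblocked index, so there are at most $U$ intervals. Adding all contributions,
\[
\frac{W_\rho(N)}{1+C_3}\le U+3U+2\e\sqrt B\sum_{k<N}t_k=O(D/\omega).\qedhere
\]
\end{proof}

No upper bound such as $\beta_k<1$ was used, nor any comparison between $\|s_k\|$ and $\|\nabla f(x_k)\|$. For the matching lower bound we take constant coefficients with
\begin{equation}
\label{eq:range}
0<\beta<1,\qquad\max\bigl\{\sigma,(1-\sqrt\beta)^2\bigr\}<\alpha\le1 .
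\end{equation}
This range contains the values $\alpha=0.999$, $\beta=0.9$, $\sigma=10^{-7}$ of \cite{DM}. The proof is in Appendix \ref{app:proofs}.

\begin{proposition}
\label{prop:lower}
Fix parameters satisfying \eqref{eq:range}, together with $\tilde t,\delta\in(0,1)$, $\eta,L>0$ and $q\in(0,1]$. Consider Algorithm \ref{alg:cs} in $\R^2$ with the single constraint $g(y,u)=-u\le0$, $x_0=0$, directions \eqref{eq:pg} with $\eta_k\equiv\eta$, and any slacks. There is a constant $C$ with the following property. For all $q$-regular tolerances, $\rho>0$ and $N\ge1$, some objective $f$ with $L$-Lipschitz gradient and compact level sets satisfies
\[
\chi(x_k)>\rho\quad\text{for all }k<N,\qquad f(x_0)-\inf f\le C\rho^2\bigl(1+W_\rho(N)\bigr).
\]
\end{proposition}

Fix parameters as in this proposition, $q$-regular tolerances, and either the monotone search or one of the rules \eqref{eq:max}, \eqref{eq:avg} with $\theta<1$. Consider all problems, in any dimension, that satisfy Assumption \ref{ass:smooth} with the given $L$, with $G=1$ and with $f(x_0)-\flow\le1$. Let $N(\rho)$ be the supremum, over these problems, of the first index $k$ with $\chi(x_k)\le\rho$.

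\begin{theorem}
\label{thm:complexity}
As $\rho\to0$, we have $W_\rho(N(\rho))=\Theta(\rho^{-2})$. In particular:
\begin{enumerate}
\item[(i)] $N(\rho)=\Theta(\rho^{-2})$ if and only if $\liminf_k\sqrt k\,\eps_k>0$;
\item[(ii)] if $\eps_k=\eps_0(k+1)^{-a}$ with $a>1/2$, then $N(\rho)=\Theta\Bigl(\rho^{-2}\dfrac{\log(1/\rho)}{\log\log(1/\rho)}\Bigr)$;
\item[(iii)] if $\eps_k=\eps_0q^k$ with $q<1$, then $N(\rho)=\exp(\Theta(1/\rho))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lambda_k$ grows at most linearly in $k$, we have $W_\rho(N)\to\infty$ as $N\to\infty$. By Proposition \ref{prop:upper}, $N(\rho)$ is finite and $W_\rho(N(\rho))=O(\rho^{-2})$. Proposition \ref{prop:lower} with $N=N(\rho)+1$ forces $C\rho^2(1+W_\rho(N(\rho)+1))>1$. As $w_k<1$, there is $c>0$ such that $N(\rho)\ge W_\rho(N(\rho))\ge c\rho^{-2}$ for small $\rho$.

(i) Suppose that $\eps_k\ge c'/\sqrt{k+1}$ for all $k$, with $c'>0$, and write $N(\rho)=A\rho^{-2}$. For $k<N(\rho)$ we have $\rho/\eps_k\le\sqrt A/c'$. Hence
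\[
\frac{A}{\e+\log^+(\sqrt A/c')}\le\rho^2W_\rho(N(\rho))=O(1),
\]
so $A$ is bounded. Conversely, let $\sqrt k\,\eps_k\to0$ along a subsequence, and for each of its indices define $\rho$ by $c\rho^{-2}=2k$. Then $\rho/\eps_k\to\infty$, so the corresponding $w_k$ tend to zero. From $2k\le W_\rho(N(\rho))\le k+N(\rho)w_k$ we get $\rho^2N(\rho)\ge c/(2w_k)\to\infty$.

(ii) Fix $a'\in(1/a,2)$. The indices $k<\rho^{-a'}$ contribute $o(\rho^{-2})$ to $W_\rho$. For $\rho^{-a'}\le k\le\rho^{-3}$ we have, uniformly, $\Lambda_k=\Theta(\log(1/\rho))$ and $w_k=\Theta(\log\log(1/\rho)/\log(1/\rho))$. The relation $W_\rho(N(\rho))=\Theta(\rho^{-2})$ then gives first $N(\rho)<\rho^{-3}$, and next the stated order.

(iii) For $\rho\le\eps_0$ we have $\Lambda_k\le\e+k\log(1/q)$. Also, $\Lambda_k\ge\e+\frac k2\log(1/q)$ except for the first $O(\log(1/\rho))$ indices. Summing $w_k$ gives constants $c',C'>0$ such that, for small $\rho$ and $N\ge2$,
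\[
c'\log^2N\le W_\rho(N)\le C'\bigl(\log(1/\rho)+\log^2N\bigr).
\]
Therefore $\log N(\rho)=\Theta(1/\rho)$.
\end{proof}

The upper bounds in (i)--(iii) use only Proposition \ref{prop:upper}. They thus hold for all bounded coefficients and for spectral steplengths.

\section{Conclusions}
\label{sec:conclusions}

The tolerances of the heavy-ball curve search method are subject to two very different thresholds. Global convergence survives decay as fast as $(k!)^{-2}$ and is characterized by the Carleman condition. Optimal complexity, for regular schedules, requires decay no faster than $k^{-1/2}$. The rules $\eps_k=\eps_0/\sqrt{k+1}$ and $\eps_k=\kappa\|x_k-x_{k-1}\|$ secure both properties with no additional projection, also under average-type and damped max-type searches.

Our negative results are worst-case constructions and do not describe typical behavior. Two questions remain open: the complexity of the undamped max-type rule, for which we have only the lower bound, and whether that lower bound persists when $\eta_k$ is the spectral steplength.

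\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), pp. 531--547.

\bibitem{AAN}
K. Amini, M. Ahookhosh, and H. Nosratipour, \emph{An inexact line search approach using modified nonmonotone strategy for unconstrained optimization}, Numer. Algorithms 66 (2014), pp. 49--78.

\bibitem{bertsekas}
D.P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed., Athena Scientific, 1999.

\bibitem{spg}
E.G. Birgin, J.M. Mart\'{\i}nez, and M. Raydan, \emph{Nonmonotone spectral projected gradient methods on convex sets}, SIAM J. Optim. 10 (2000), pp. 1196--1211.

\bibitem{CDHS}
Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program. 184 (2020), pp. 71--120.

\bibitem{CGT}
C. Cartis, N.I.M. Gould, and Ph.L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim. 20 (2010), pp. 2833--2852.

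\bibitem{DLM}
F. Donnini, M. Lapucci, and P. Mansueto, \emph{Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches}, arXiv:2505.19705 (2025).

\bibitem{DM}
F. Donnini and P. Mansueto, \emph{A heavy-ball type curve search method for smooth convexly constrained optimization}, arXiv:2603.19032 (2026).

\bibitem{GS}
G.N. Grapiglia and E.W. Sachs, \emph{On the worst-case evaluation complexity of non-monotone line search algorithms}, Comput. Optim. Appl. 68 (2017), pp. 555--577.

\bibitem{GLL}
L. Grippo, F. Lampariello, and S. Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal. 23 (1986), pp. 707--716.

\bibitem{HMT}
H. Hamaguchi, N. Marumo, and A. Takeda, \emph{The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness}, arXiv:2612.32206 (2026).

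\bibitem{HLP}
G.H. Hardy, J.E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{LLLSS}
M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone, and D. Scuppa, \emph{Projected gradient methods with momentum}, arXiv:2601.16683 (2026).

\bibitem{LS}
M. Lapucci and D. Scuppa, \emph{Fully convergent projection-based methods with momentum under nonconvex geometric constraints}, arXiv:2607.22510 (2026).

\bibitem{LRP}
L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26 (2016), pp. 57--95.

\bibitem{ipiano}
P. Ochs, Y. Chen, T. Brox, and T. Pock, \emph{iPiano: Inertial proximal algorithm for nonconvex optimization}, SIAM J. Imaging Sci. 7 (2014), pp. 1388--1419.

\bibitem{polyak}
B.T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4 (1964), pp. 1--17.

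\bibitem{wolfe}
P. Wolfe, \emph{On the convergence of gradient methods under constraint}, IBM J. Res. Develop. 16 (1972), pp. 407--411.

\bibitem{ZH}
H. Zhang and W.W. Hager, \emph{A nonmonotone line search technique and its application to unconstrained optimization}, SIAM J. Optim. 14 (2004), pp. 1043--1056.

\bibitem{zoutendijk}
G. Zoutendijk, \emph{Methods of Feasible Directions}, Elsevier, 1960.

\end{thebibliography}

\appendix

\section{Supplementary Mathematical Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:defined}}

\begin{proof}
After the reset test, $g_i(x_k+s_k)\le0$ for all $i\in\tilde I_k$. The first claim follows because
\[
\gamma_k(t)=(1-t)x_k+t(1-t)(x_k+d_k)+t^2(x_k+s_k)
\]
is a convex combination. If $i\notin\tilde I_k$, then $g_i(\tilde x_k)<0$. Writing
\[
\gamma_k(t)=\Bigl(1-\frac t{\tilde t}\Bigr)x_k+\frac t{\tilde t}\bigl(\tilde x_k+\tilde t\,t\,(s_k-d_k)\bigr),
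\]
we see from the continuity and convexity of $g_i$ that $g_i(\gamma_k(t))\le0$ for small $t>0$. Finally, $(f\circ\gamma_k)'(0)=-\Delta_k<-\sigma\Delta_k$, so the decrease condition also holds for small $t>0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:slacks}}

\begin{proof}
Under \eqref{eq:max}, $f(x_{j+1})\le\theta F_j+(1-\theta)f(x_j)\le F_j$. Hence $\{F_k\}$ is nonincreasing and $f(x_k)\le f(x_0)$. For $j\ge k$, the same inequality gives
\[
F_k-f(x_{j+1})\ge(1-\theta)\bigl(F_k-f(x_j)\bigr).
\]
Iterating for $j=k,\dots,k+M-1$, we obtain
\[
F_k-F_{k+M}\ge(1-\theta)^M\bigl(F_k-f(x_k)\bigr)\ge(1-\theta)^M\nu_k .
\]
Summation over $k$ proves the bound. A finite run is handled by repeating its last iterate.

Under \eqref{eq:avg}, the acceptance condition gives $f(x_{k+1})\le R_k$, so $f(x_{k+1})\le R_{k+1}\le R_k\le f(x_0)$. Moreover,
\[
\nu_{k+1}\le R_k-f(x_{k+1})\le\frac{R_k-R_{k+1}}{1-\theta}.
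\]
Since $\nu_0=0$, summation gives $\sum_k\nu_k\le(f(x_0)-\flow)/(1-\theta)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:lower}}

\begin{proof}
As in \cite{CGT}, we prescribe the iterates and then interpolate an objective. We construct a function $\Psi$ and set
\[
f(x)=4\eta\rho^2\,\Psi\bigl(x/(2\eta\rho)\bigr).
\]
Since $\Omega$ is a cone, the run on $f$ is $2\eta\rho$ times the run on $\Psi$ with $\eta_k\equiv1$, tolerances $\eps_k/(2\eta\rho)$ and rescaled slacks. We describe the latter run, whose iterates will be $(y_k,u_k)$. It consists of cycles. In each cycle, a few unit steps build up momentum towards the boundary, and a string of short steps follows.

\emph{1. The cycles.} Let $\zeta_0=0$, $\zeta_1=1$ and $\zeta_{j+1}=(1+\beta-\alpha)\zeta_j-\beta\zeta_{j-1}$. By \eqref{eq:range}, $1+\beta-\alpha=2\sqrt\beta\cos\phi$ for some $\phi\in(0,\pi/2)$, so $\zeta_j=\beta^{(j-1)/2}\sin(j\phi)/\sin\phi$. Hence there is $J$ with $\zeta_1,\dots,\zeta_J>0\ge\zeta_{J+1}$. Fix $\bar t\in(0,\delta]$ with $\beta\bar t^{\,2}\le1-\delta^2$. Two small constants $\mu,c_0\in(0,1)$ will be chosen below, in this order.

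The first cycle starts at index $0$. For a cycle starting at index $r$, put
\[
p=r+J+2,\qquad h=\lfloor c_0/w_r\rfloor\le\Lambda_r .
\]
Let $t_*$ be the largest power of $\delta$ not exceeding $\bar t/\max\{h,1\}$. Set $b=\beta t_*^2\le1-\delta^2$ and $H=\mu\zeta_J/\sum_{j=0}^hb^j$, and define
\[
u_r=0,\qquad u_{r+1+j}=\mu\zeta_j\quad(0\le j\le J),\qquad u_{p+i}=H\sum_{j=i+1}^hb^j\quad(0\le i\le h).
\]
Note that $u_{p+i-1}-u_{p+i}=Hb^i$ for $0\le i\le h$. We prescribe $t_k=1$ for $r\le k<p$, and $t_k=t_*$ for $p\le k<p+h$. The next cycle starts at $p+h$, where $u_{p+h}=0<u_{p+h-1}$.

Define
\[
\xi_k=\frac{u_{k+1}-u_k-\beta(u_k-u_{k-1})}{\alpha}\quad\text{for }r<k<p,
\]
and $\xi_k=0$ at the other indices of the cycle. For $r<k<p$,
\[
\alpha(u_k+\xi_k)=u_{k+1}-(1+\beta-\alpha)u_k+\beta u_{k-1}.
\]
This equals $\mu$ for $k=r+1$, vanishes for $r+1<k<p-1$, and equals $u_p-\mu\zeta_{J+1}\ge0$ for $k=p-1$. Thus $u_k+\xi_k\ge0$ for all $k$. Also $u_k,|\xi_k|=O(\mu)$, with constants depending only on $\alpha,\beta$. We take $\mu$ small enough that $u_k\le1$.

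Let $(a_k,b_k)=(1,0)$ at the first index of each cycle, and $(a_k,b_k)=(t_k(1-t_k)+\alpha t_k^2,\ \beta t_k^2)$ elsewhere. Set $y_{-1}=y_0=0$ and $y_{k+1}=y_k+a_k+b_k(y_k-y_{k-1})$. Since $\alpha t_k\le a_k\le t_k$ and $0\le b_k\le\beta$,
\begin{equation}
\label{eq:y}
y_{k+1}-y_k\ge\alpha t_k,\qquad y_N\le\frac1{1-\beta}\sum_{k<N}t_k .
\end{equation}
If $\xi_k\neq0$, then $t_{k-1}=t_k=1$, so $|y_j-y_k|\ge\alpha$ for all $j\ne k$.

\emph{2. The objective.} Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Fix also a smooth, compactly supported $\psi$ with $\psi(u)=u$ on $[0,1]$. With $Q=[0,y_N]\times[0,1]$, let
\[
\Psi(y,u)=-y-\psi(u)\sum_{k<N}\xi_k\,\varphi\Bigl(\frac{y-y_k}\alpha\Bigr)+\frac\mu2\operatorname{dist}\bigl((y,u),Q\bigr)^2 .
\]
The nonzero terms of the sum have disjoint supports. Hence $\nabla\Psi$ is $O(\mu)$-Lipschitz, and $\nabla f$ is $L$-Lipschitz for small $\mu$. The function $\Psi$ is coercive, and
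\begin{equation}
\label{eq:gap}
\Psi(0,0)-\inf\Psi\le y_N+\frac1{2\mu}+O(\mu).
\end{equation}
For $k<N$ we have $\nabla\Psi(y_k,u_k)=-(1,\xi_k)$. Since $u_k+\xi_k\ge0$, the direction at this point is $d_k=(1,\xi_k)$, with $\Delta_k=1+\xi_k^2$.

Each prescribed step with $k<N$ satisfies the monotone decrease condition. Indeed, by \eqref{eq:y}, a unit step decreases $\Psi$ by at least $\alpha-O(\mu^2)$. For small $\mu$ this exceeds $\sigma(1+\xi_k^2)$, because $\alpha>\sigma$. For a short step we have $\xi_k=\xi_{k+1}=0$, and the decrease is $y_{k+1}-y_k\ge\alpha t_k\ge\sigma t_k\Delta_k$. We now fix $\mu$. It does not depend on $c_0$, $\rho$, $N$ or the tolerances.

\emph{3. The tolerance does not detect the short steps.} Let $h\ge1$. Then $\Lambda_r\ge1/w_r\ge1/c_0$. For $p\le k<p+h$ we have $u_k\ge Hb^h$, where $H\ge\mu\zeta_J\delta^2$ and $b\ge\beta(\delta\bar t/h)^2$. Since $h\le\Lambda_r$ and $\log\Lambda_r\ge1$, there is $C'$, independent of $c_0$, such that
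\[
\log\frac1{2\eta u_k}\le C'h\log\Lambda_r\le C'c_0\Lambda_r .
\]
Choose $c_0<1/(2\e)$ with $C'c_0\le1/2$. The right-hand side is then at most $\Lambda_r/2<\Lambda_r-\e=\log(\rho/\eps_r)$. Consequently,
\begin{equation}
\label{eq:undetected}
u_k>\frac{\eps_r}{2\eta\rho}\ge\frac{\eps_k}{2\eta\rho}\qquad(p\le k<p+h).
\end{equation}

\emph{4. The algorithm follows the prescribed points.} We argue by induction on $k<N$, with three cases. The decrease condition was checked in Step 2.
\begin{enumerate}
\item[(a)] Let $k=r$. If $r=0$, there is a reset by definition. Otherwise $\tilde x_r$ lies on the boundary, and $x_r+s_r$ has second coordinate $-\beta u_{r-1}<0$, so there is again a reset. The unit step along $(1,0)$ leads to $(y_{r+1},u_{r+1})$.
\item[(b)] Let $r<k<p$. By the definition of $\xi_k$, we have $x_k+s_k=(y_{k+1},u_{k+1})\in\Omega$. There is no reset, and the unit step is accepted.
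\item[(c)] Let $k=p+i$ with $0\le i<h$. The second coordinate of $\tilde x_k$ is $u_k$, so \eqref{eq:undetected} gives $\tilde I_k=\emptyset$. The second coordinate of $\gamma_k(t)$ is $u_k-\beta t^2Hb^i$. Since
\[
u_k<\frac{Hb^{i+1}}{1-b}\le\delta^{-2}Hb^{i+1},
\]
this coordinate is negative for $t\ge t_*/\delta$. For $t=t_*$ it equals $u_{k+1}\ge0$. Hence $t_*$ is the accepted stepsize.
\end{enumerate}
In the run on $f$, the first component of $\nabla f(x_k)$ is $-2\rho$ for $k<N$. The first variable is unconstrained, so $\chi(x_k)\ge2\rho$.

\emph{5. The initial gap.} The stepsizes of a cycle sum to at most $J+2+ht_*\le J+3$. The cycle contains the indices $r,\dots,r+h$, at which
\[
\Lambda_r\le\Lambda_k\le\Lambda_r+h\log(1/q)\le\bigl(1+\log(1/q)\bigr)\Lambda_r .
\]
Its weights $w_k$ therefore sum to at least
\[
\frac{(h+1)w_r}{1+\log(1/q)}\ge\frac{c_0}{1+\log(1/q)} .
\]
Hence only $O(1+W_\rho(N))$ cycles meet $\{0,\dots,N-1\}$. By \eqref{eq:y} and \eqref{eq:gap}, $\Psi(0,0)-\inf\Psi=O(1+W_\rho(N))$. Multiplying by $4\eta\rho^2$ completes the proof.
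\end{proof}

\end{document}
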